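# Average Convergence Rate of the (1+1) Evolutionary Algorithm with Time-Dependent Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average convergence rate measures how quickly an evolutionary algorithm reduces its expected error per generation. He and Lin determined its limit for operators that never change. This paper asks how far an elitist (1+1) algorithm can raise that limit by following a mutation schedule fixed in advance. The benchmark is the rate $\gamma$ of the best time-independent random mixture of the same operators. For bitwise mutation on $n$ bits with mutation probabilities at most $1/2$, every schedule has asymptotic rate $O(\gamma\ln n+n\gamma^3)$ on every fitness function. Hence scheduling gains a factor of $O(n^{1/3})$, and only $O(\ln n)$ if the optimum is unique. An example attains the order $n^{1/3}$. For $k$ arbitrary symmetric positive semidefinite operators, with ties accepted, the largest possible gain is $(1+o(1))k$.

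## I. Introduction

A basic question about an evolutionary algorithm (EA) is how fast its error decays. He and Lin [1] measure this by the average convergence rate $R(t)$. On a finite search space, under random initialization, they prove that $R(t)$ tends to $1-\rho(Q)$, where $\rho(Q)$ is the spectral radius of the transition matrix among non-optimal states. They suggest this limit for comparing EAs, including mixed strategy EAs, which draw a mutation operator at random in each generation. The rate was later studied for continuous optimization [2].

The theory in [1] assumes time-independent operators. The analysis of mixed strategies in [3] does the same, and sets the time-dependent case aside as very hard. It is therefore natural to ask whether $1-\rho(Q)$ remains a speed limit when the operators change with time.

Earlier work on this question falls into two groups. The first concerns parameter control [4]. Jansen and Wegener [5] show that cycling through mutation probabilities can be exponentially faster, in expected runtime, than any single probability. However, a time-independent EA can also use many probabilities by drawing them at random [6]. To isolate the value of timing, a schedule must be compared with the best random mixture.

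The second group compares systematic and random scans of Markov chains through mixing times and spectral gaps [7]–[9]. A related inequality of Gao [10] bounds the norm of a product of projections from below. The rate of a periodic schedule depends instead on the spectral radius of a non-normal product, and a lower bound on the norm does not bound that radius from below. We know of no earlier comparison of schedules and mixtures in terms of the average convergence rate.

This paper makes the comparison for the elitist (1+1) EA with symmetric positive semidefinite mutation. Section II defines the gain of scheduling. Section III bounds it for general operators, and Section IV for bitwise mutation. Section V gives matching examples. Section VI relates the results to hitting times and fitness-driven control. Section VII concludes.

## II. Definitions

Consider maximizing a non-constant function $f$ on a finite set $S$. Let $S_{\rm non}$ be the set of non-optimal points. A *mutation operator* is a stochastic matrix on $S$.

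In generation $t$, the (1+1) EA draws a child from $M_t(\Phi_{t-1},\cdot)$. A fitter child becomes $\Phi_t$, and a less fit child is rejected. Ties are either always accepted or always rejected. Results hold for both rules unless one is specified. We assume random initialization: $q_0(x):=\Pr(\Phi_0=x)>0$ for all $x\in S_{\rm non}$.

Let $e_t:=f_{\rm opt}-\mathrm E[f(\Phi_t)]$. The average convergence rate [1] is
$$R(t):=1-(e_t/e_0)^{1/t}.$$
Let $Q_M$ be the transition matrix on $S_{\rm non}$ under operator $M$, and let $d(x):=f_{\rm opt}-f(x)$. Then
$$e_t=q_0^T\,Q_{M_1}\cdots Q_{M_t}\,d. \tag{1}$$
Both $q_0$ and $d$ are positive, and $e_t$ is non-increasing. If the operators repeat with period $\ell$, Gelfand's formula therefore gives
$$\lim_{t\to\infty}R(t)=1-\rho(Q_{M_1}\cdots Q_{M_\ell})^{1/\ell}. \tag{2}$$
The case $\ell=1$ is the limit in [1, Theorem 1].

**Definition 1.** Let $\mathcal M$ be a compact set of operators. A *mixture* is an element of its convex hull. A *schedule* is a sequence $M_1,M_2,\ldots$ in $\mathcal M$, either deterministic or drawn independently of the run. Put
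$$R_{\rm mix}:=\max_{\text{mixtures }M}\bigl(1-\rho(Q_M)\bigr),\qquad R_{\rm sch}:=\sup_{\text{schedules}}\ \limsup_{t\to\infty}R(t).$$
The ratio $R_{\rm sch}/R_{\rm mix}$ is called the *gain*.

Both the mixture and the schedule may be tailored to $f$. A mixture is an independent and identically distributed schedule, so $R_{\rm sch}\ge R_{\rm mix}$.

Until the end of Section VI, **all operators are symmetric and positive semidefinite (PSD)**. This includes bitwise mutation with probability $p\le1/2$, whose eigenvalues are the powers of $1-2p$. It also includes uniform resampling within the cells of a partition.

Divide $S_{\rm non}$ into *classes*. These are the fitness levels if ties are accepted, and single points otherwise. Write $x\sim y$ for points in the same class. Let $D_M$ be $Q_M$ with all entries between different classes set to zero. Since $Q_M$ is block triangular, $\rho(D_M)=\rho(Q_M)$.

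Each block of $D_M$ is a principal submatrix of $M$ plus a diagonal matrix of rejection probabilities. Thus $D_M$ is symmetric with eigenvalues in $[0,1]$. Its diagonal is positive, because a PSD matrix with a zero diagonal entry has a zero row.

With the Euclidean inner product and norm, define the *energy* of a vector $g$ on $S_{\rm non}$ by
$$\mathcal E_M(g):=\langle g,(I-D_M)g\rangle=\sum_{x\sim y}M(x,y)\bigl(g(y)-g(x)\bigr)_+^2+\sum_{f(y)>f(x)}M(x,y)\,g(x)^2. \tag{3}$$
The sums run over ordered pairs, and $a_+:=\max\{a,0\}$. The location of the eigenvalues gives
$$\|g-D_Mg\|^2\le\mathcal E_M(g). \tag{4}$$

## III. Analysis for General Operators

We first find one vector that every operator moves slowly.

**Lemma 1.** There is a unit vector $g\ge0$ such that $\mathcal E_M(g)\le R_{\rm mix}$ for all $M\in\mathcal M$.

*Proof.* By Rayleigh's principle, $1-\rho(D_M)$ is the minimum, over probability vectors $\mu$, of
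$$\mathcal E_M(\sqrt\mu)=1-\sum_{x,y}D_M(x,y)\sqrt{\mu(x)\mu(y)}.$$
This expression is continuous, convex in $\mu$ and affine in $M$. The minimax theorem exchanges the minimum with the maximum over mixtures. Take $g=\sqrt\mu$ for a minimizer $\mu$. ∎

The next lemma is a Rayleigh principle for products. Its telescoping of ratios follows the idea behind the Donsker–Varadhan formula [11]. Here $\|\cdot\|_\infty$ denotes the largest row sum.

**Lemma 2.** Let $D_1,\ldots,D_t$ be symmetric PSD matrices with non-negative entries and positive diagonals. For every non-zero vector $h\ge0$,
$$\|D_1\cdots D_t\|_\infty^{1/t}\ \ge\ \frac{\sum_x\prod_{s=1}^t(D_sh)(x)^{2/t}}{\prod_{s=1}^t\langle h,D_sh\rangle^{1/t}}. \tag{5}$$

*Proof.* Define positive vectors by $u_t=\mathbf 1$ and $u_{s-1}=D_su_s$, and let $\theta_s(x)=u_{s-1}(x)/u_s(x)$. For any vector $\psi$,
$$2\psi(x)\psi(y)\le\psi(x)^2\frac{u_s(y)}{u_s(x)}+\psi(y)^2\frac{u_s(x)}{u_s(y)}.$$
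Multiplying by $D_s(x,y)$ and summing, as in Schur's test, gives $\langle\psi,D_s\psi\rangle\le\sum_x\theta_s(x)\psi(x)^2$.

Take $\psi=(D_sh)/\theta_s$ and put $\Sigma_s=\sum_x(D_sh)(x)^2/\theta_s(x)$. The Cauchy–Schwarz inequality for the PSD form $D_s$ yields
$$\Sigma_s^2=\langle\psi,D_sh\rangle^2\le\langle\psi,D_s\psi\rangle\langle h,D_sh\rangle\le\Sigma_s\langle h,D_sh\rangle.$$
So $\Sigma_s\le\langle h,D_sh\rangle$. By Hölder's inequality,
$$\sum_x\prod_s\left(\frac{(D_sh)(x)^2}{\theta_s(x)}\right)^{1/t}\le\prod_s\langle h,D_sh\rangle^{1/t}.$$
Finally, $\prod_s\theta_s(x)=u_0(x)\le\|D_1\cdots D_t\|_\infty$. ∎

Given $h\ge0$ and $0<\eta\le1$, call a point $x$ *fragile* if $(D_Mh)(x)<\eta h(x)$ for some $M\in\mathcal M$. Let $F$ be the set of fragile points.

**Theorem 1.** Let $\mathcal M$ consist of symmetric PSD operators.

1) Suppose $h\ge0$ is a unit vector with $\mathcal E_M(h)\le\gamma$ for all $M\in\mathcal M$. Put $K=e_0/(\min q_0\cdot\min d)$. For every schedule and every $t\ge1$,
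$$R(t)\le\Bigl(3+2\ln\frac1\eta\Bigr)\gamma+\bigl(\|h1_F\|+\sqrt\gamma\bigr)^2+\frac{\ln K}{t}. \tag{6}$$

2) If $M(x,x)\ge\alpha>0$ for all $M\in\mathcal M$ and all $x$, then $R_{\rm sch}\le(4+2\ln(1/\alpha))R_{\rm mix}$.

3) If $\mathcal M$ has $k\ge2$ elements, then $R_{\rm sch}\le(k+O(\sqrt k))R_{\rm mix}$, with an absolute implied constant.

*Proof.* 1) Let $\Delta$ be the sum of the first two terms in (6). We may assume $\Delta<1$. Fix a deterministic schedule, and write
$$v_s=D_{M_s}h,\qquad \bar v=\frac1t\sum_sv_s,\qquad P(x)=\prod_sv_s(x)^{2/t},\qquad a=1+2\ln\frac1\eta.$$

For $r\ge\eta$ we have $\ln r\ge r-1-\frac a2(1-r)^2$. For $r\ge1$ this follows from Taylor's theorem. For $r=1-y<1$ it follows from $\sum_{j\ge2}y^j/j\le y^2(\frac12+\ln\frac1r)$.

At a point $x\notin F$ with $h(x)>0$, apply this inequality to $r=v_s(x)/h(x)$. Together with $e^z\ge1+z$, it gives
$$P\ \ge\ h^2\Bigl(1+\frac2t\sum_s\ln\frac{v_s}h\Bigr)\ \ge\ 2h\bar v-h^2-\frac at\sum_s(h-v_s)^2.$$
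The final bound also holds where $h(x)=0$. On $F$ we use $P\ge0\ge2h\bar v-h^2-\bar v^2$.

Now $\langle h,\bar v\rangle\ge1-\gamma$. By (4), $\|h-v_s\|^2\le\gamma$, and hence $\|\bar v1_F\|\le\|h1_F\|+\sqrt\gamma$. Summing over $x$ gives $\sum_xP(x)\ge1-\Delta$.

The denominator in (5) is at most $1$, and $Q_M\ge D_M$ entrywise. Thus (1) and Lemma 2 imply
$$e_t\ge\frac{e_0}{K}(1-\Delta)^t. \tag{7}$$
Averaging extends (7) to random schedules. Since $K\ge1$, we obtain $R(t)\le1-(1-\Delta)K^{-1/t}\le\Delta+(\ln K)/t$.

2) Take $h=g$ from Lemma 1, $\gamma=R_{\rm mix}$ and $\eta=\alpha$. Then $F$ is empty.

3) Take the same $h$ and $\gamma$, with $\eta=1/k$. Each fragile point satisfies $(1-\eta)h(x)\le(h-D_Mh)(x)$ for one of the $k$ operators. By (4), $\|h1_F\|^2\le k\gamma/(1-1/k)^2$. Substitute this into (6). ∎

The theorem gives upper bounds on $R(t)$, complementing the lower bounds in [1]. For example, by part 2), scheduling bitwise mutation probabilities of size $O(1/n)$ gains only a constant factor. If all probabilities up to $1/2$ are allowed, part 2) gives only $O(n)$. The next section improves this to the correct order.

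## IV. Analysis for Bitwise Mutation

Let $S=\{0,1\}^n$ with $n\ge2$. In this section $M_p$ flips each bit independently with probability $p$, and $\mathcal M=\{M_p:0\le p\le1/2\}$.

**Theorem 2.** There is an absolute constant $C$ such that the following hold for every $f$, with $\gamma=R_{\rm mix}$.

1) $R_{\rm sch}\le C(\gamma\ln n+n\gamma^3)$.

2) If ties are rejected, or $f$ is injective, then $R_{\rm sch}\le C(\gamma+n\gamma^3)$.

3) The gain is at most $Cn^{1/3}$. If the optimum is unique, it is at most $C\ln n$.

We shall modify the vector of Lemma 1 so that its fragile points carry little weight while its energy stays $O(\gamma)$. Two lemmas are needed. The first reduces all mutation probabilities to a short list.

**Lemma 3.** Let $k\ge1$ and $r_j=j^2/(2k^2)$ for $0\le j<k$. Suppose $B\subseteq S$ and $M_p(x,B)<\frac14e^{-4n/k^2}$ for some $p\le1/2$. Then $M_{r_j}(x,B)<1/2$ for some $j$.

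*Proof.* The case $p=0$ is immediate. Otherwise choose $r=r_j\le p$ with $\sqrt p-\sqrt r\le1/(k\sqrt2)$. Then $(p-r)^2\le2p/k^2$, so
$$\sum_y\frac{M_r(x,y)^2}{M_p(x,y)}=\Bigl(1+\frac{(p-r)^2}{p(1-p)}\Bigr)^n\le e^{4n/k^2}.$$
By Cauchy–Schwarz, $M_r(x,B)^2\le e^{4n/k^2}M_p(x,B)<1/4$. ∎

The second lemma uses the fact that bitwise mutations form a semigroup. For $\tau\in[0,\infty]$, let $T_\tau=M_p$ with $p=(1-e^{-\tau})/2$. Then $T_\sigma T_\tau=T_{\sigma+\tau}$. We use the convention $0\cdot\infty=0$.

Let $\Omega$ be a countable disjoint union of copies of $S$, with $T_\tau$ acting within each copy. Give the points positive weights $\omega(z)$ that are constant on each copy and have a finite sum. On $\Omega$, inner products, norms and set sizes $|\cdot|$ are weighted by $\omega$.

**Lemma 4.** Let $U,W\subseteq\Omega$ be disjoint, with $\langle1_U,T_\tau1_W\rangle\le\phi$ for all $\tau$. Let $\Lambda\ge2+2\ln n$, and define
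$$b(z)=\min_{\tau\in[0,\infty]}(T_\tau1_{W^c})(z),\qquad \chi(z)=\min\Bigl\{1,\Bigl(2+\frac{\ln b(z)}\Lambda\Bigr)_+\Bigr\}.$$
Then for every $\sigma\in[0,\infty]$,
$$\sum_{z,z'\in U}\omega(z)\,T_\sigma(z,z')\bigl(\chi(z')-\chi(z)\bigr)_+^2\le13\phi. \tag{8}$$

*Proof.* Assume $\sigma>0$. Only points $z\in U$ with $b(z)<e^{-\Lambda}$ contribute, and we call them *deep*. For each deep $z$, choose $\tau(z)$ attaining $b(z)$.

For $0\le m<n$, let $\tau_m<\infty$ correspond to the mutation probability $m/(2n)$. Assign to $z$ the largest index $m$ with $\tau_m\le\tau(z)$. The two probabilities differ by at most $1/(2n)$, so entrywise $T_{\tau(z)}\ge(1-1/n)^nT_{\tau_m}\ge T_{\tau_m}/4$. Therefore
$$(T_{\tau_m}1_{W^c})(z)\le4e^{-\Lambda}\le n^{-2}. \tag{9}$$

Put $j_m=\lfloor\tau_m/\sigma\rfloor$ and $Z_j=\{z\in\Omega:(T_{j\sigma}1_W)(z)\ge1/2\}$. Then $Z_0=W$ and $|U\cap Z_j|\le2\phi$. We split the deep points of index $m$ according to whether they lie in $Z_{j_m}$.

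*Case 1: $z\in Z_j$, where $j=j_m$.* We show that $\chi$ rises little in one step from $z$. Since $U\cap W=\emptyset$, we have $j\ge1$.

Write $\tau=\tau(z)$ and $\beta=\max\{b(z),e^{-2\Lambda}\}$, so that $\chi(z)=2+(\ln\beta)/\Lambda$. Choose $\kappa\in[0,1]$ so that $\Psi=1_{W^c}+\kappa1_W$ satisfies $(T_\tau\Psi)(z)=\beta$.

The flip pattern of $T_\tau$ is the sum modulo 2 of independent patterns $\xi_1,\ldots,\xi_j$ of $T_\sigma$ and $\xi_0$ of $T_{\tau-j\sigma}$. Reweight their joint law by the density
$$\Psi(z\oplus\xi_0\oplus\cdots\oplus\xi_j)/\beta\le e^{2\Lambda}.$$
The new law has relative entropy at most $2\Lambda$ with respect to the old one. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By symmetry, the marginal of $\xi_1$ has relative entropy at most $2\Lambda/j$.

As a function of $z'=z\oplus\xi_1$, the density of this marginal is
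$$Y(z')=(T_{\tau-\sigma}\Psi)(z')/\beta\ \ge\ b(z')/\beta.$$
Consequently
$$\bigl(\chi(z')-\chi(z)\bigr)_+\le\frac{(\ln Y)_+}{\Lambda}\le\frac{2(\sqrt Y-1)_+}{\Lambda}.$$
Take expectations over $z'\sim T_\sigma(z,\cdot)$. The standard inequality $\mathrm E[(\sqrt Y-1)^2]\le\mathrm E[Y\ln Y]$ shows that $z$ contributes at most $8\omega(z)/(\Lambda j)$ to (8).

At most $n$ distinct values of $j$ occur, and each accounts for weight at most $2\phi$. The total for this case is at most $16\phi(1+\ln n)/\Lambda\le8\phi$.

*Case 2: $z\notin Z_{j_m}$.* We show that these points rarely mutate into $U$. Fix $m$, and let $X$ be the set of such points of index $m$. Write $j=j_m$, $Z=Z_j$ and $r=\tau_m-j\sigma\in[0,\sigma)$.

By (9), $|X|\le\phi/(1-n^{-2})\le2\phi$. Since $1_{Z^c}\le2T_{j\sigma}1_{W^c}$, (9) also gives $T_r1_{Z^c}\le2n^{-2}$ on $X$. The eigenvalues of $T_r$ lie in $[0,1]$, and $X\subseteq Z^c$. Hence
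$$\|T_r1_X\|^2\le\langle T_r1_X,1_X\rangle\le\langle T_r1_X,1_{Z^c}\rangle\le4\phi/n^2.$$
Let $v=T_{\sigma-r}1_U$, so that $0\le v\le1$. Then
$$\|v1_Z\|^2\le\langle v,1_Z\rangle\le2\langle v,T_{j\sigma}1_W\rangle\le2\phi.$$
Splitting over $Z^c$ and $Z$ and using Cauchy–Schwarz, the contribution of $X$ to (8) is at most
$$\langle1_X,T_\sigma1_U\rangle=\langle T_r1_X,v\rangle\le\frac{4\phi}{n^2}+\frac{\sqrt8\,\phi}{n}\le\frac{5\phi}n.$$
Summing over the $n$ indices gives $5\phi$. The two cases together prove (8). ∎

*Proof of Theorem 2.* Let $g$ be given by Lemma 1. We have $\gamma>0$ because $M_{1/2}\in\mathcal M$. Since $R_{\rm sch}\le1$, we may assume $\gamma\le1/216$.

1) We cut $g$ into dyadic layers, following the truncation method for Sobolev inequalities [12]. For each class $A$ and each integer $i\le-1$, take a copy of $S$ with weight $4^i$. Within this copy let
$$U=\{x\in A:g(x)>2^i\},\qquad W=\{y\in A:g(y)\le2^{i-1}\}\cup\{y:f(y)>f(A)\}.$$

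Consider a pair $(x,y)$ with $x\in U$ and $y\in W$. If $x\sim y$, it occurs only in copies with $2^i<2(g(x)-g(y))$. If $f(y)>f(x)$, it occurs only in copies with $2^i<g(x)$. Summing the geometric series and using (3) gives $\langle1_U,T_\tau1_W\rangle\le\frac{16}3\gamma$. So Lemma 4 applies with $\phi=6\gamma$.

Set
$$k=\min\{n,\lfloor1/(216\gamma)\rfloor\},\qquad\Lambda=2+2\ln n+4n/k^2=O(\ln n+n\gamma^2).$$
Let $N$ be the set of deep points. By Lemma 3, each of them mutates into $W$ with probability above $1/2$ under one of $k$ fixed operators. Thus
$$|N|\le2k\phi=12k\gamma\le1/18. \tag{10}$$

For $x\in A$, let $z_i(x)$ be its image in the copy $(A,i)$. Define
$$g_i=\min\{(g-2^i)_+,2^i\},\qquad\chi_i(x)=\max\{\chi(z_i(x)),1/n\},\qquad h=\max_i\,g_i\chi_i.$$
If $2^i<g(x)\le2^{i+1}$, then $g(x)=g_i(x)+2g_{i-1}(x)$. Hence $\max_ig_i\ge g/3$ and $g/(3n)\le h\le g$. We now estimate the three quantities needed in Theorem 1.

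*Norm.* Suppose $g(x)>0$, and let $i$ maximize $g_i(x)$. Either $\chi_i(x)=1$ and $h(x)\ge g(x)/3$, or $z_i(x)\in N$ and $g(x)^2/9\le4^i$. By (10), $\|h\|^2\ge1/9-|N|\ge1/18$.

*Energy.* For $x\sim y$, let $i$ attain the maximum defining $h(y)$. Then
$$h(y)-h(x)\le\bigl(g_i(y)-g_i(x)\bigr)_++\min\{g_i(x),g_i(y)\}\bigl(\chi_i(y)-\chi_i(x)\bigr)_+.$$
The first term is at most $(g(y)-g(x))_+$. The minimum is at most $2^i$, and it vanishes unless $z_i(x),z_i(y)\in U$. The floor $1/n$ does not increase differences of $\chi$. Using $h\le g$, (3) and (8), we get $\mathcal E_M(h)\le2\gamma+26\phi=158\gamma$ for all $M\in\mathcal M$.

*Fragile points.* Take $\eta=e^{-2\Lambda}/(6n)$. Suppose $(D_Mh)(x)<\eta h(x)$, and let $i$ attain the maximum defining $h(x)$. Then $z=z_i(x)\in U$.

A child outside $W$ is either rejected, or lies in $A$ with $g$-value above $2^{i-1}$. In both cases the next state lies in $A$ and has $g$-value above $2^{i-1}$. Therefore
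$$\frac{2^{i-1}b(z)}{3n}\le\frac{(D_Mg)(x)}{3n}\le(D_Mh)(x)<\eta2^i,$$
so $b(z)<e^{-2\Lambda}$. It follows that $z\in N$, $\chi_i(x)=1/n$ and $h(x)^2\le4^i/n^2$. By (10) and $k\le n$, we have $\|h1_F\|^2\le|N|/n^2\le6\gamma$.

Applying (6) to $h/\|h\|$ gives $R_{\rm sch}=O(\Lambda\gamma)$, which is the first claim.

2) Here every $D_M$ is diagonal. Put $k=\lfloor1/(4\gamma)\rfloor$ and $\eta=\frac14e^{-4n/k^2}$. Let $G$ be the set of points with $D_M(x,x)\ge\eta$ for all $M\in\mathcal M$.

By Lemma 3, each point outside $G$ improves with probability above $1/2$ under one of $k$ fixed operators. So $\sum_{x\notin G}g(x)^2\le2k\gamma\le1/2$. The vector $h=g1_G$ has $\|h\|^2\ge1/2$, energy at most $\gamma$, and no fragile points. Apply (6) to $h/\|h\|$, noting that $\ln(1/\eta)=O(1+n\gamma^2)$.

3) By part 1) and $R_{\rm sch}\le1$, the gain is $O(\min\{1/\gamma,\ \ln n+n\gamma^2\})=O(n^{1/3})$.

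If the optimum is unique, a point $x$ of second-best fitness improves with probability at most $p(1-p)^{n-1}\le1/n$ under $M_p$. Thus $\rho(Q_M)\ge Q_M(x,x)\ge1-1/n$ for every mixture $M$. Hence $\gamma\le1/n$, and part 1) bounds the gain by $O(\ln n)$. ∎

The theorem shows that scheduling helps little on problems where convergence is slow. Whenever $R_{\rm mix}\le\sqrt{(\ln n)/n}$, some time-independent EA is within a logarithmic factor of every schedule.

## V. Examples

The first example shows that the exponent $1/3$ and the term $n\gamma^3$ are necessary. Like the examples in [5], it contains obstacles that require particular mutation strengths. An operator is *unbiased* if it draws a number $r$ from a fixed distribution and flips $r$ uniformly chosen bits. Every mixture of bitwise mutations is unbiased.

**Theorem 3.** For all sufficiently large $n$ and every integer $k$ with $2\le k\le\sqrt n/40$, there is a function on $\{0,1\}^n$ with the following properties.

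1) Every unbiased operator $M$, PSD or not, has $1-\rho(Q_M)\le2/k$.

2) A periodic schedule of bitwise mutation probabilities below $1/2$ has
$$\lim_{t\to\infty}R(t)\ge1-\exp\Bigl(-\min\Bigl\{\frac1{20e},\frac n{3200k^3}\Bigr\}\Bigr).$$

*Proof.* Let $H$ denote Hamming distance and let $z_0=1^n$. Choose $z_1,\ldots,z_k$ so that all pairwise distances among $z_0,\ldots,z_k$ lie in $[n/3,2n/3]$. A random choice succeeds for large $n$.

Put $w=n/(40k)$ and $a_j=n/20+(2j-1)w$. The intervals $[a_j-w,a_j+w)$, $1\le j\le k$, partition $[n/20,n/10)$. Define
$$B_0=\{x:H(x,z_0)\le n/10\},\qquad B_j=\{x:a_j-w\le H(x,z_j)<a_j+w\}.$$
Let $f=n+k+1$ on $B_0\cup\cdots\cup B_k$, and let $f(z_j)=n+j$ for $1\le j\le k$. Elsewhere let $f(x)$ be the number of ones in $x$.

1) Flip exactly $r$ uniformly chosen bits of $z_j$, where $j\ge1$. For $l\ne j$, the expected distance from the child to $z_l$ lies between $H(z_j,z_l)$ and $n-H(z_j,z_l)$, so it is at least $n/3$. By Hoeffding's inequality for sampling without replacement, this distance is at most $n/10$ with probability at most $e^{-n/40}$.

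Every point fitter than $z_j$ lies in $B_j$ or within distance $n/10$ of some $z_l$ with $l\ne j$. For a given $r$, the child of $z_j$ lies in $B_j$ for at most one $j$. So the improvement probabilities of $z_1,\ldots,z_k$ sum to at most $1+k^2e^{-n/40}\le2$.

This remains true after averaging over $r$. Hence $\rho(Q_M)\ge\max_jQ_M(z_j,z_j)\ge1-2/k$.

2) Repeat the $2k$ probabilities $1/n,\ a_1/n,\ 1/n,\ a_2/n,\ \ldots,\ 1/n,\ a_k/n$. Under probability $a_j/n$, the child of $z_j$ misses $B_j$ with probability at most
$$2e^{-2w^2/n}\le e^{-n/(1600k^2)}.$$
Every other non-optimal point has more than $n/10$ zeros, and flipping any one of them improves it. Under probability $1/n$, it therefore improves with probability at least $1/(10e)$.

The product over one period is block triangular. Its diagonal blocks have row sums at most $\max\{e^{-k/(10e)},e^{-n/(1600k^2)}\}$. Now apply (2). ∎

Taking $k=\lceil n^{1/3}\rceil$ gives a schedule with constant rate, while every mixture has rate $O(n^{-1/3})$. Together with Theorem 2, **the largest gain for bitwise mutation with probabilities at most $1/2$ is $\Theta(n^{1/3})$.**

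The second example shows that the leading constant in Theorem 1, part 3), is exact.

**Theorem 4.** Suppose ties are accepted. Let $k\ge2$, $m\ge1$ and $\varepsilon=1/(m+1)$. There are $k$ symmetric PSD operators on a set of $k(m+1)$ points, and a function with a unique optimum, such that:

1) $R_{\rm mix}\le\varepsilon/k$;

2) using the operators cyclically gives $\lim_{t\to\infty}R(t)\ge\varepsilon\bigl(1-(2\varepsilon)^{1/(k-1)}\bigr)$.

*Proof.* Take disjoint sets $V_0,\ldots,V_{k-1}$ of size $m$ and further points $y_0,\ldots,y_{k-1}$, with all indices modulo $k$. Let $f$ take the values $1,\ldots,m$ on $V_0$ and the value $0$ elsewhere. Operator $M_s$ resamples uniformly within the cells $V_i\cup\{y_{s-i}\}$, $0\le i<k$.

1) Let $g$ equal $0$ on the non-optimal points of $V_0$, equal $1$ on the other sets $V_i$, and equal $(k-1)/k$ at each $y_j$. By (3), for every $s$,
$$\mathcal E_{M_s}(g)=m\varepsilon\,\frac{(k-1)+(k-1)^2}{k^2}=\frac{m\varepsilon(k-1)}k.$$
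Since $\|g\|^2\ge(k-1)m$, Rayleigh's principle gives the claim.

2) Use $M_t$ in generation $t$. While the fitness is $0$, let $J_t$ be the index $i$ of the cell of $M_{t+1}$ that contains $\Phi_t$.

From index $i\ne0$, the run moves to index $i+1$ with probability $\varepsilon$ and otherwise stays at $i$. From index $0$, it moves to index $1$ with probability $\varepsilon$ and otherwise enters $V_0$. So $J_t$ is an irreducible homogeneous chain, stopped on entering $V_0$. Its Perron root $\lambda$ satisfies
$$\lambda(\lambda-1+\varepsilon)^{k-1}=\varepsilon^k,\qquad\lambda\ge1-\varepsilon\ge1/2.$$
Hence $\lambda\le1-\varepsilon+\varepsilon(2\varepsilon)^{1/(k-1)}$.

Once in $V_0$, the run finds the optimum with probability $\varepsilon$ in each generation. Therefore $e_t=O(t\lambda^t)$, which proves the claim. ∎

As $m\to\infty$, the resulting lower bound on the gain tends to $k$. For fixed $m$ and $k\to\infty$, it tends to $\ln(1/(2\varepsilon))$. All diagonal entries equal $\varepsilon$, so the logarithm in Theorem 1, part 2), is also necessary.

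Here a large gain persists with a unique optimum and arbitrarily small rates. The behaviour at small rates in Theorem 2 is thus a property of bitwise mutation, and does not follow from positive semidefiniteness alone.

## VI. Connections

The results can be read as bounds on the hitting time. The probability that no optimum has been found by generation $t$ lies between $e_t/\max d$ and $e_t/\min d$. So (7) is an exponential lower bound on the tail of the hitting time, uniform over all schedules.

The bounds also extend to rules that react to progress. Call a rule *fitness-driven* if it chooses $M_t$ from $t$, the values $f(\Phi_0),\ldots,f(\Phi_{t-1})$, and independent randomness. One example is raising the mutation probability after a long time without improvement. Let $R_{\rm lev}$ be the best asymptotic rate of a time-independent EA that may use a different mixture on each fitness level.

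**Corollary 1.** Parts 2) and 3) of Theorem 1, and all of Theorem 2, hold for fitness-driven rules with $R_{\rm lev}$ in place of $R_{\rm mix}$.

*Proof.* By block triangularity,
$$R_{\rm lev}=\min_L\ \max_{\text{mixtures }M}\bigl(1-\rho(D_M|_L)\bigr),$$
where $L$ ranges over the non-optimal fitness levels. Fix a minimizing level $L$.

A run that starts in $L$ sees a constant fitness history for as long as it stays there. During that time its operators follow a schedule. Lemma 1, applied to the matrices $D_M|_L$, supplies a unit vector on $L$ with energy at most $R_{\rm lev}$. The earlier proofs, applied to these matrices, bound the probability of staying in $L$ from below and so give (7). If the optimum is unique, the second-best level again gives $R_{\rm lev}\le1/n$ for bitwise mutation. ∎

Finally, the PSD assumption cannot be dropped from Theorem 1. Let $f$ be constant except at a unique optimum in $\{0,1\}^n$, accept ties, and let each of $n$ operators flip one prescribed bit. A Gray code schedule visits every point, so $R(t)=1$ for $t\ge2^n$. For every mixture, a constant vector in (3) shows that $1-\rho(Q_M)\le1/(2^n-1)$. The gain is then exponential in the number of operators.

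## VII. Conclusions

This paper bounds how far time-dependent mutation can raise the asymptotic average convergence rate of the elitist (1+1) EA above that of the best time-independent mixture. For bitwise mutation with probabilities at most $1/2$, the largest gain is $\Theta(n^{1/3})$, and the gain is $O(\ln n)$ when the optimum is unique. For $k$ symmetric PSD operators with ties accepted, the largest gain is $(1+o(1))k$.

We do not know whether the factor $\ln n$ in Theorem 2 is needed when ties are accepted. Populations, mutation probabilities above $1/2$, and rules that use the fitness of rejected children are not covered.
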